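# On the Limits of Local Transaction Scheduling in Blockchain Sharding: Latency, Transaction Size, and Replication

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a blockchain with $s$ shards in which every transaction accesses at most $k$ shards, each within distance $d$ of its home shard. Adhikari, Busch, and Popovic gave a scheduler whose latency has the distance term $O(d\log^2 s)$. We ask how much of this term can be removed if account states may be forwarded freely and each transaction may be executed on up to $R$ shards.

For a constant $C$ and $C\log\log s\le k\le \log s/\log\log s$, we construct a Euclidean shard graph and a batch of at most $s^k$ transactions whose optimal makespan, ignoring processing time, is
$$\widetilde\Theta\!\left(d\,\sqrt k\;\frac{\log^{3/2}s}{\sqrt{\log 2R}}\right)\qquad\text{for every }1\le R\le s .$$
A tilde hides powers of $\log\log s$. It follows, without complexity assumptions, that every protocol that commits this batch serializably needs latency $\widetilde\Omega(d\sqrt k\log s)$.

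The batch places many transactions on each home shard. With at most one transaction per home shard, we prove the makespan bounds $\widetilde\Omega(d\log^2 s/\sqrt{\log 2R})$ for unrestricted $k$, and $\widetilde\Omega(d\log^{3/2}s/\sqrt{\log 2R})$ for $k=O(\log\log s)$.

## 1 Introduction

Sharding divides the accounts of a blockchain among $s$ groups of nodes, called shards. A transaction is generated at a *home shard* and accesses at most $k$ *destination shards*. If all destinations are within distance $d$ of their homes, one hopes for a latency close to $d$, however large the network is. The obstacle is serializability. The result of a transaction depends on earlier conflicting transactions, and a chain of such dependencies can reach far away.

Adhikari, Busch, and Popovic [1] control these chains with a hierarchy of clusters. In their stateful model, a cluster leader gathers account states and executes transactions on them. They bound the latency by
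$$O\big(l\log s\cdot\min\{k,\sqrt s\}+d\log^2 s\big),\tag{1}$$
where the load $l$ is the largest number of pending transactions that access one shard. Dividing by the lower bound $\Omega(l+d)$ gives their competitive ratio. Their NP-hardness result explains the factor $\min\{k,\sqrt s\}$, but not the logarithms.

Two improvements suggest themselves. First, the clusters in [1] contain whole balls, although only $k$ accounts have to be brought together. Second, each transaction is executed by one leader, although executing it at several shards would shorten the wait for its result. We give a lower bound that allows both improvements at once and is nearly tight for its instance.

**Contributions.** In the first three items, $C\log\log s\le k\le\log s/\log\log s$, and the batch has up to $s^k$ transactions. See also Table 1.

- **Replicated Schedulers.** Every schedule that executes each transaction at most $R$ times has makespan $\widetilde\Omega(d\sqrt k\log^{3/2}s/\sqrt{\log 2R})$ on our batch (Theorem 5). At the top of the range of $k$, the term $d\log^2s$ in (1) is therefore optimal up to powers of $\log\log s$, even with polylogarithmic replication.
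- **Arbitrary Protocols.** Every protocol that commits the batch serializably needs latency $\widetilde\Omega(d\sqrt k\log s)$, even with randomization, unbounded computation, and unbounded messages (Theorem 7). Thus $k$ has a cost in distance that is unrelated to the hardness of coloring. Taking $d\ge l$, no protocol guarantees latency $O((k+\log s)(l+d))$ for all batches.
- **Matching Scheduler.** On our instance, with processing time ignored, the trade-off is tight within a factor $O((\log\log s)^3)$ for every $R$ (Theorem 11).
- **One Transaction per Home Shard.** Under this assumption of [1], we obtain the last two bounds of the abstract (Corollary 8). For $k$ in the range above, schedulers that fix the order of access sets in advance have competitive ratio $\widetilde\Omega(\sqrt k\log s)$, even at load 2 (Corollary 9).

Our makespan bounds also hold for offline schedules. They limit guarantees stated in terms of $l$ and $d$, such as (1). Only Corollary 9 bounds the ratio to the best schedule for the same instance.

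**Paper Organization.** Section 2 discusses related work, and Section 3 defines the model and the instance. Section 4 proves the geometric bound behind all our results. Section 5 applies it to schedulers. Section 6 gives the matching scheduler, and Section 7 concludes.

## 2 Related Work

| | Schedulers | Pending transactions | Distance term of the latency |
|---|---|---|---|
| [1] | stateful, $R=1$ | one per shard | $O(d\log^2s)$ |
| From [9] | all, $k=2$ | one per shard | $\Omega(d\log s/\log\log s)$ |
| Theorem 5 | replication $R$ | up to $s^k$ | $\widetilde\Omega(d\sqrt k\log^{3/2}s/\sqrt{\log 2R})$ |
| Theorem 7 | all | up to $s^k$ | $\widetilde\Omega(d\sqrt k\log s)$ |
| Corollary 8 | replication $R$, $k$ unrestricted | one per shard | $\widetilde\Omega(d\log^2s/\sqrt{\log 2R})$ |
| Corollary 8 | replication $R$, $k=O(\log\log s)$ | one per shard | $\widetilde\Omega(d\log^{3/2}s/\sqrt{\log 2R})$ |

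*Table 1: Comparison of bounds. Theorems 5 and 7 assume $C\log\log s\le k\le\log s/\log\log s$.*

Our sharding model is that of [1]. Bursts of many transactions per shard are studied in [2]. Duplicating tasks to avoid communication delays goes back at least to Papadimitriou and Yannakakis [12]. There the precedence order is given, whereas here the scheduler chooses it.

The closest problem outside sharding is the *low diameter ordering* of Ghaffari, Kuhn, and Maus [8]. They show that the vertices of every $n$-vertex graph can be ordered so that increasing paths have weak diameter $O(\log^2n)$, using network decompositions [11]. A logarithmic obstruction follows from Graham and Kleitman [9]. Every edge ordering of a $\Delta$-regular graph has an increasing trail of length $\Delta$, and this trail is a shortest path if the girth exceeds $2\Delta$. Such graphs exist with $\Delta^{O(\Delta)}$ vertices, which gives the second row of Table 1. Girth arguments stop at $\log s$.

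Work on tree covers shows that serving pairs of points can be much easier than serving whole neighborhoods [13]. It also gives lower bounds, in particular by topological methods [6, 7]. Those results count trees, and do not measure how far dependencies travel.

Our proofs adapt three known ideas. Lemma 2 builds on Ball's duality between Lipschitz maps and reversible Markov chains [3]. We add a fixed-point step, because the support condition that we need is not convex. Bounding the Jacobian of a barycenter map that factors through a Hilbert sphere is the method of Besson, Courtois, and Gallot [4], which descends from Gromov's smoothing technique [10]. Lemma 4 is a variant of the Steiner point argument for chasing convex bodies [5, 14].

## 3 Technical Preliminaries

### 3.1 Blockchain Sharding Model

The shard graph $G_s$ is complete, and its weights $w$ form a metric. A message from $x$ to $y$ takes time $w(x,y)$. A transaction $T$ reads and writes one account in each shard of its destination set $D(T)$. Two transactions *conflict* if their destination sets intersect. A *batch* is a set of transactions generated at time 0. Our transactions have no abort conditions, so all of them must commit.

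### 3.2 Schedules and Replication

A *schedule* consists of a total order $\prec$ on the batch and, for every transaction $T$, a nonempty set of *executions* $(c,t)$. Here $t$ is a time and $c$ is a shard, called the *site*. The executions of one transaction have distinct sites. Each execution $(c,t)$ of $T$ satisfies two conditions.

- **(S1)** $t\ge w(x,c)$ for all $x\in D(T)$.
- **(S2)** If $T'\prec T$ conflict, then $T'$ has an execution $(c',t')$ with $t'+w(c',c)\le t$.

These conditions say that a site receives the current account states before it executes. By the triangle inequality, (S2) for immediate predecessors on each account implies (S2) in general.

The *makespan* is the largest execution time. The *replication* is the largest number of executions of one transaction. The stateful schedulers of [1] have replication 1. We charge nothing for processing, consensus, or returning results, which only strengthens the lower bounds.

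### 3.3 The Grid Instance and Meeting Plans

Let $m$ be a sufficiently large integer. We write $|\cdot|$ for the Euclidean norm, and set
$$\mathcal B=[-m^{10},m^{10}]^m,\qquad X=\mathcal B\cap m^{-20}\mathbb Z^m .$$
Then $\log|X|=\Theta(m\log m)$. Let $B(x,r)$ be the set of points of $X$ within distance $r$ of $x$. A nonempty set $S\subseteq X$ is *admissible* if $|S|\le k$ and $S\subseteq B(x,1)$ for some $x\in X$.

The *grid instance* has a shard at each point of $X$, with $w(x,y)=d|x-y|$. For each admissible $S$ it has one transaction with destination set $S$, whose home is a point $x$ as above. Additional shards may be placed anywhere in $\mathbb R^m$. The value $d>0$ is arbitrary, and in proofs we scale it to 1.

Put $\delta=m^{-5}$. A *meeting plan of duration $\tau$* gives each admissible set $S$ a time $t_S\in[0,\tau]$ and a place $c_S\in\mathbb R^m$ such that:

- **(M1)** $|c_S-x|\le m^2$ for all $x\in S$.
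- **(M2)** $|c_S-c_{S'}|\le|t_S-t_{S'}|+\delta$ whenever $S\cap S'\ne\emptyset$.

Informally, accounts travel at unit speed, and every admissible set must meet.

### 3.4 Standard Tools

We use Brouwer's fixed-point theorem and the following facts.

- *Kakutani.* A correspondence from a nonempty compact convex subset of a Euclidean space to itself has a fixed point if it has a closed graph and nonempty convex values.
- *Kirszbraun.* An $L$-Lipschitz map from a subset of a Euclidean space to a Euclidean space has an $L$-Lipschitz extension to the whole space.
- *Area inequality.* A Lipschitz map $F:\mathcal B\to\mathbb R^m$ is differentiable almost everywhere, and $\operatorname{vol}F(\mathcal B)\le\int_{\mathcal B}|\det DF|$.
- *Eckart–Young–Mirsky.* Let a matrix have singular values $\sigma_1\ge\sigma_2\ge\cdots$. Its distance from the matrices of rank at most $j$ is $(\sum_{i>j}\sigma_i^2)^{1/2}$ in the Frobenius norm and $\sum_{i>j}\sigma_i$ in the nuclear norm.

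## 4 Lower Bound for Meeting Plans

We turn a meeting plan into a continuous map that sends each point to an average of nearby meeting places. This map moves points only a little compared with the size of $\mathcal B$, so it cannot shrink volume everywhere. On the other hand, if the plan is short, its derivative is close to a matrix of low rank.

Throughout, let
$$h=m^9,\qquad k_0=\lceil10\ln(2h)\rceil+1=\Theta(\log m).$$

### 4.1 Labeling the Meetings

A shard belongs to very many admissible sets. We first group its meetings into polynomially many classes.

**Lemma 1.** *For a meeting plan of duration $\tau\le m^2$, there is a finite set of labels $e$, each with a set $A_e\subseteq X$, a time $t_e\in[0,\tau]$, and a place $c_e$, such that:*

1. *Every admissible set lies in some $A_e$, and every shard lies in at most $h$ sets $A_e$.*
2. *Each $A_e$ is nonempty, and $|c_e-x|\le m^2+1$ for $x\in A_e$.*
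3. *If $A_e\cap A_{e'}\neq\emptyset$, then $|c_e-c_{e'}|\le|t_e-t_{e'}|+m^{-3}$.*

*Proof.* For $j=0,\dots,m$, let $\mathcal Q_j$ be the tiling of $\mathbb R^m$ by cubes of side $5(m+1)\delta$, shifted by $5j\delta$ in every coordinate. Each coordinate of a point is within $2\delta$ of a wall of at most one tiling. Hence $c_S$ is farther than $2\delta$ from all walls of some $\mathcal Q_j$. Give $S$ the label $(\lfloor t_S/\delta\rfloor,j,Q)$, where $Q\in\mathcal Q_j$ contains $c_S$.

Let $A_e$ be the union of the sets with label $e$, and let $(t_e,c_e)$ be the meeting of any one of them.

Suppose that two sets contain $x$ and their labels agree in the first two entries. By (M2), their places are within $2\delta$, so the cubes agree too. Thus $x$ sees at most $(m^7+1)(m+1)\le h$ labels.

Replacing a set by its label changes its time by at most $\delta$ and its place by at most $5(m+1)\sqrt m\,\delta$. Items 2 and 3 now follow from (M1) and (M2). ∎

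### 4.2 Smooth Selection of Labels

The next lemma distributes each point over labels whose sets intersect pairwise. Although the hypothesis concerns only sets of $O(\log m)$ points, the distribution varies slowly in every direction.

**Lemma 2.** *Let $Y\subset\mathbb R^m$ be finite and nonempty. Let $(A_e)$ be a finite family of nonempty subsets of $Y$, with each point in at most $h$ of them. Suppose that, for every $x\in Y$, any $k_0$ or fewer points of $Y$ within distance $1/2$ of $x$ lie in a common $A_e$.*

*Then there are Euclidean spaces $H_e$ and an $L$-Lipschitz map $f=(f_e)_e$ from $Y$ to the unit sphere of $\bigoplus_eH_e$, with $L=O(\log h)$, such that for every $x\in Y$:*

1. *The sets $A_e$ with $f_e(x)\ne0$ intersect pairwise.*
2. *Each of these sets is within distance $2h$ of $x$.*

*Proof.* The case $|Y|=1$ is trivial. Put $\alpha=1/(32k_0)$ and $\beta=8\ln(200h)$. A *test* consists of a positive probability vector $\nu$ on $Y$ and weights $\omega_{xy}\ge0$ on the unordered pairs of distinct points, with
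$$\sum_{\{x,y\}}\omega_{xy}|x-y|^2=\alpha .$$
We first construct functions that are smooth on average for one test. We then handle all tests by a fixed point.

*Step 1: a random step.* Fix a test, and take inner products and norms of functions in $L^2(\nu)$. Define
$$\Delta u(x)=\frac1{\nu(x)}\sum_y\omega_{xy}\big(u(x)-u(y)\big),\qquad
\mathcal E(u)=\langle u,\Delta u\rangle=\sum_{\{x,y\}}\omega_{xy}\big(u(x)-u(y)\big)^2 .$$
The operator $P=(I+\Delta)^{-1}$ is self-adjoint and fixes constants. It preserves nonnegativity, because $\Delta u\le0$ at a minimum of $u$. Hence $P$ is a stochastic matrix with stationary distribution $\nu$.

Draw $x$ from $\nu$ and $x'$ from $P(x,\cdot)$. For every function $u$,
$$\mathbb E\big(u(x)-u(x')\big)^2=2\langle u,(I-P)u\rangle\le2\mathcal E(u),$$
since $I-P\preceq\Delta$. Summing over the coordinate functions gives
$$\mathbb E|x-x'|^2\le2\alpha.\tag{2}$$

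Let $u_e=P\mathbf 1_{A_e}$, so that $0\le u_e\le1$ and $\sum_eu_e\le h$. By (2) and Markov's inequality, for a set of points $x$ of measure at least $1/2$, a step from $x$ is longer than $1/2$ with probability at most $16\alpha=1/(2k_0)$.

For such an $x$, with probability at least $1/2$, all of $k_0$ independent samples from $P(x,\cdot)$ are within $1/2$ of $x$. They then lie in a common $A_e$. Therefore $\sum_eu_e(x)^{k_0}\ge1/2$. Since $h\cdot0.9^{k_0-1}<1/2$, some label has $u_e(x)\ge0.9$.

*Step 2: truncation.* The function $\Psi(a)=\sum_e\|(u_e-a)_+\|^2$ is continuously differentiable and nonincreasing. We have $\Psi(0.6)\le h$ and, by Step 1, $\Psi(0.8)\ge1/200$. The mean value theorem for $\ln\Psi$ gives $a\in(0.6,0.8)$ with
$$-\Psi'(a)\le5\ln(200h)\,\Psi(a).$$
Put $v_e=(u_e-a)_+$. Truncation is nondecreasing and 1-Lipschitz, and $\Delta u_e=\mathbf 1_{A_e}-u_e\le1$. Hence
$$\sum_e\mathcal E(v_e)\le\sum_e\langle v_e,\Delta u_e\rangle\le\sum_e\langle v_e,1\rangle=-\tfrac12\Psi'(a)\le3\ln(200h)\,\Psi(a).$$

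To remove distant labels, set
$$\varphi_e(x)=\min\Big\{v_e(x),\ \big(2-\operatorname{dist}(x,A_e)/h\big)_+\Big\}.$$
For each pair,
$$(\varphi_e(x)-\varphi_e(y))^2\le(v_e(x)-v_e(y))^2+|x-y|^2/h^2,$$
and the left side is nonzero for at most $4h$ labels. So the total energy grows by at most $4\alpha/h$.

If $\varphi_e(x)\neq v_e(x)$ for some $e$, then a step from $x$ is longer than $h$ with probability at least $0.6$. By (2), such points have measure at most $4\alpha/h^2$. As $\sum_ev_e^2\le h$, the total squared norm drops by at most $4\alpha/h$.

Since $4\alpha/h\le\Psi(a)/2$, we obtain
$$\sum_e\mathcal E(\varphi_e)\le\beta\sum_e\|\varphi_e\|^2,\qquad\sum_e\|\varphi_e\|^2>0.\tag{3}$$

*Step 3: a fixed point.* Let $\mathcal M$ be the compact convex set of families $M=(M_e)$ of positive semidefinite $Y\times Y$ matrices with total trace 1. Write $M_e$ as the Gram matrix of vectors $g_e(x)$, and let $g(x)=(g_e(x))_e$. The quantities
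$$N(x)=\|g(x)\|^2,\qquad E(x,y)=\|g(x)-g(y)\|^2$$
are linear in $M$. Define
$$G(M,\nu,\omega)=\sum_{\{x,y\}}\omega_{xy}E(x,y)-\beta\sum_x\nu(x)N(x).$$

Fix $0<\kappa<1/|Y|$ and consider the tests with $\nu\ge\kappa$. They form a compact convex set. We define two correspondences.

- To a test, associate all $M\in\mathcal M$ such that $G\le0$, and $M_e(x,x)=0$ whenever $u_e(x)<0.6$ or $\operatorname{dist}(x,A_e)>2h$.
- To $M$, associate all tests that maximize $G$.

The first has nonempty values, because by (3) we may normalize the matrices $\varphi_e\varphi_e^{\mathsf T}$. Both have convex values. Both have closed graphs, because $G$ and the functions $u_e$ depend continuously on their arguments. Kakutani's theorem gives a fixed point of their product.

At the fixed point, $G(M,\cdot,\cdot)\le0$ for every test with $\nu\ge\kappa$. Concentrate $\omega$ on one pair, and concentrate $\nu$ as much as possible at a minimum of $N$. This gives
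$$\alpha E(x,y)\le\beta\big(\kappa+\min N\big)|x-y|^2\qquad\text{for all }x,y .$$
Moreover, $g$ satisfies items 1 and 2, since two sets of probability at least $0.6$ under $P(x,\cdot)$ intersect.

Items 1 and 2 define a closed subset of $\mathcal M$. Taking a limit point as $\kappa\to0$, we keep both items and get the last inequality with $\kappa=0$.

If $\min N=0$, then $g$ is constant and vanishes somewhere, which contradicts total trace 1. Thus $g/\sqrt{\min N}$ is $\sqrt{\beta/\alpha}$-Lipschitz and has norm at least 1 everywhere. Projection onto the unit ball is 1-Lipschitz. So $f=g/\|g\|$ works, with $L=\sqrt{\beta/\alpha}=O(\log h)$. ∎

### 4.3 Performance Analysis of Meeting Plans

**Theorem 3.** *For $k_0\le k\le m$, every meeting plan has duration $\Omega(m^{3/2}\sqrt k/\log^2m)$.*

*Proof.* The duration of a plan can always be increased, and the claimed bound is between $m$ and $m^2$. So we may assume $m\le\tau\le m^2$. Apply Lemma 1, and note that $|c_e|\le m^{11}$ for all labels.

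*Step 1: periods.* Split $[0,\tau]$ into $K=\lfloor k/k_0\rfloor$ equal periods, and assign each label $e$ to a period containing $t_e$. Say that period $i$ *serves* a ball if every nonempty set of at most $k_0$ of its points lies in $A_e$ for some label $e$ of that period.

Every ball $B(x,1)$ is served by some period. Otherwise, choose a violating set for each period. The union of these sets is admissible, so it lies in some $A_e$. This contradicts the choice made for the period of $e$.

Let $Z_i$ be the set of $x\in X$ such that period $i$ serves $B(x,1)$, and discard periods with $Z_i=\emptyset$. Let $Y_i$ be the set of points of $X$ within $1/2$ of $Z_i$. Then period $i$ serves $B(y,1/2)$ for all $y\in Y_i$.

Apply Lemma 2 to $Y_i$ and the nonempty sets $A_e\cap Y_i$ of period $i$. Extend the resulting map $f^i$ to $\mathbb R^m$ by Kirszbraun's theorem, and put
$$F_i(z)=\sum_e\|f_e^i(z)\|^2\,c_e .$$

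*Step 2: one period.* Let $z\in\mathcal B$ be within $1/4$ of $Z_i$, and let $y$ be a nearest point of $X$. Then $y\in Y_i$, and
$$\|f^i(z)-f^i(y)\|\le Lm^{-20}\sqrt m\le m^{-19}.$$
Call a label $e$ *active* if $f^i_e(y)\ne0$. The point $F_i(y)$ is a convex combination of active places, all within $2h+m^2+1$ of $y$. Hence
$$|F_i(z)-z|\le3h.\tag{4}$$

Where $f^i$ is differentiable, $DF_i(z)=\Gamma\circ Df^i(z)$, with
$$\Gamma(\xi)=2\sum_e\langle f^i_e(z),\xi_e\rangle\,c_e .$$
For $1\le j\le m$, divide the period into $j$ equal parts. In each part that has an active label, choose one as the representative. Let $\tilde c_e$ be the place of the representative of its part if $e$ is active, and $0$ otherwise. Replacing $c_e$ by $\tilde c_e$ turns $\Gamma$ into an operator $\tilde\Gamma$ of rank at most $j$.

The sets of active labels intersect pairwise, so item 3 of Lemma 1 applies to them. The inactive components of $f^i(z)$ have total norm at most $m^{-19}$. Thus
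$$\begin{aligned}\|\Gamma-\tilde\Gamma\|_F&=2\Big(\sum_e\|f_e^i(z)\|^2|c_e-\tilde c_e|^2\Big)^{1/2}\\&\le2(1+m^{-19})\Big(\frac\tau{Kj}+m^{-3}\Big)+2m^{-8}\le\frac{3\tau}{Kj},\end{aligned}$$
where we used $\tau/(Kj)\ge1/m$. Since $Df^i$ has operator norm at most $L$, the singular values of $DF_i(z)$ satisfy
$$\sum_{n>j}\sigma_n^2\le\Big(\frac{3L\tau}{Kj}\Big)^2 .$$
Apply this bound and Cauchy–Schwarz to the index blocks $(j,2j],(2j,4j],\dots$. We get
$$\sum_{n>j}\sigma_n\big(DF_i(z)\big)\le\frac{11L\tau}{K\sqrt j}.\tag{5}$$

*Step 3: combining the periods.* For $z\in\mathcal B$, define
$$q_i(z)=\big(\tfrac14-\operatorname{dist}(z,Z_i)\big)_+,\qquad p_i=\frac{q_i}{\sum_{i'}q_{i'}},\qquad F=\sum_ip_iF_i .$$
The sets $Z_i$ cover $X$, so $\sum_iq_i\ge1/5$, and each $p_i$ is $5(K+1)$-Lipschitz. Thus $F$ is Lipschitz, and almost everywhere
$$DF=\sum_iF_i\,(\nabla p_i)^{\mathsf T}+\sum_ip_i\,DF_i .$$
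Only periods with $\operatorname{dist}(z,Z_i)\le1/4$ contribute, so Step 2 applies to every term. The first sum has rank at most $K$. The operator norm of $DF$ is at most $5K(K+1)m^{11}+3Lm^{11}\le m^{14}$.

Choose $j=\lfloor m/(K\ln m)\rfloor$, which is positive because $k_0\ge\ln m$. Put $n_0=K(j+1)\le2m/\ln m$. By (5), $DF$ is within nuclear distance
$$\Xi=\frac{11L\tau}{K\sqrt j}$$
of a matrix of rank at most $n_0$. Bound the first $n_0$ singular values by $m^{14}$, and apply the AM–GM inequality to the others. This gives
$$|\det DF|\le m^{14n_0}\Big(\frac{\Xi}{m-n_0}\Big)^{m-n_0}\le e^{28m}\Big(\frac{2\Xi}m\Big)^{m-n_0}.\tag{6}$$

*Step 4: volume.* By (4), $|F(z)-z|\le3h\le m^{10}/2$ on $\mathcal B$. For $y\in\frac12\mathcal B$, the map $z\mapsto y+z-F(z)$ therefore sends $\mathcal B$ into itself. By Brouwer's theorem, $y\in F(\mathcal B)$.

By the area inequality, the right side of (6) is at least $2^{-m}$. Since $m-n_0\ge m/2$, this forces $\Xi=\Omega(m)$. Finally, $K=\Theta(k/\log m)$ and $L=O(\log m)$, so
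$$\tau=\Omega\Big(\frac{mK\sqrt j}L\Big)=\Omega\Big(\frac mL\sqrt{\frac{Km}{\log m}}\Big)=\Omega\Big(\frac{m^{3/2}\sqrt k}{\log^2m}\Big).\qquad∎$$

## 5 Lower Bounds for Schedulers

### 5.1 Replicated Schedulers

In Euclidean space, the executions of a transaction can be replaced by a single meeting. The price is a slowdown of roughly $\sqrt{\log R}$.

**Lemma 4.** *Consider any batch on shards in $\mathbb R^m$, and a schedule with makespan $\Lambda\le m^2$ and replication at most $R$, where $\ln R\le m^{3/2}$. There are places $c_T$ and times $t_T\in[0,\tau]$, with*
$$\tau=O\big(\Lambda\sqrt{\log m\cdot\log(Rm)}\big),$$
*such that $|c_T-x|\le\Lambda$ for all $x\in D(T)$, and $|c_T-c_{T'}|\le|t_T-t_{T'}|+\delta$ for all conflicting $T,T'$.*

*Proof.* Let $\gamma$ be a standard Gaussian vector in $\mathbb R^m$. Put $\rho=(2\ln(Rm^{20}))^{-1/2}$ and $b=\sqrt{40\ln m}$. With the maximum taken over the executions of $T$, define
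$$\psi_T=\max_{(c,t)}\big(\rho\langle c,\gamma\rangle-t\big),\qquad\Phi_T=-\mathbb E\psi_T,\qquad c_T=\rho^{-1}\mathbb E[\gamma\psi_T].$$
By Gaussian integration by parts, $c_T$ is the expected maximizing site. So (S1) gives $|c_T-x|\le\Lambda$ for $x\in D(T)$. For such an $x$ we also have
$$-\Lambda\le\mathbb E\psi_T\le\rho\,\mathbb E\max_c\langle c-x,\gamma\rangle\le\rho\Lambda\sqrt{2\ln R}\le\Lambda .$$

Let $T'\prec T$ conflict, and put $Z=\psi_{T'}-\psi_T$. For each execution $(c,t)$ of $T$, fix an execution $(c',t')$ of $T'$ as in (S2). Let $v$ be a unit vector with $\langle v,c_{T'}-c_T\rangle=|c_{T'}-c_T|$.

Call $\gamma$ *good* if $\langle v,\gamma\rangle\le b$ and $\rho\langle c-c',\gamma\rangle\le|c-c'|$ for all the chosen pairs. There are at most $R$ pairs, so the Gaussian tail bound shows that $\gamma$ is good except with probability $2m^{-20}$.

For good $\gamma$, (S2) gives $\rho\langle c,\gamma\rangle-t\le\rho\langle c',\gamma\rangle-t'$ for every pair, and hence $Z\ge0$. For all $\gamma$ we have $|Z|\le\Lambda+2\Lambda|\gamma|$, because the sites of $T$ and $T'$ are within $\Lambda$ of a common shard. Now
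$$\rho\,|c_{T'}-c_T|=b\,\mathbb EZ+\mathbb E\big[(\langle v,\gamma\rangle-b)Z\big]\le b(\Phi_T-\Phi_{T'})+O(m^{-7}).$$
Indeed, the last integrand is nonpositive for good $\gamma$. Its $L^2$ norm is $O(m^3)$, so Cauchy–Schwarz bounds the remaining contribution.

Since $1/\rho\le m$, the times $t_T=(b/\rho)(\Phi_T+\Lambda)$ have the required properties. ∎

**Theorem 5.** *There is a constant $C$ with the following property. Let $s$ be large, $d>0$, and $C\log\log s\le k\le\log s/\log\log s$. There is a Euclidean shard graph on $s$ shards and a batch of at most $s^k$ transactions, each accessing at most $k$ shards within distance $d$ of its home, such that for every $1\le R\le s$, every schedule with replication at most $R$ has makespan*
$$\Omega\left(\frac{d\sqrt k\,\log^{3/2}s}{(\log\log s)^4\sqrt{\log(R\log s)}}\right).$$

*Proof.* Take the largest $m$ with $|X|\le s$, so that $m=\Theta(\log s/\log\log s)$. Use the grid instance with transaction size $\min\{k,m\}$, which is $\Theta(k)$ and at least $k_0$. Add idle shards to reach $s$ in total.

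If the makespan $\Lambda$ exceeds $m^2$, we are done. Otherwise Lemma 4 gives a meeting plan, and Theorem 3 yields
$$\Lambda=\Omega\left(\frac{m^{3/2}\sqrt k}{\log^{5/2}m\,\sqrt{\log(Rm)}}\right).\tag{7}$$
Substituting the value of $m$ completes the proof. ∎

### 5.2 Arbitrary Protocols

Given a total order $\prec$, a *chain* is a sequence $T_1\prec\dots\prec T_j$ in which consecutive transactions conflict. The *view* $V(T)$ is the union of the sets $D(T_1)$ over all chains that end in $T$.

**Lemma 6.** *For the batch of Theorem 5 there is $\Lambda_0=\Omega(d\sqrt k\log s/(\log\log s)^4)$ with the following property. In every total order, some transaction $T$ is such that every shard is at distance at least $\Lambda_0$ from some member of $V(T)$.*

*Proof.* Let $\Lambda=\max_T\min_c\max_{u\in V(T)}w(u,c)$, where $c$ ranges over the shards. Execute each $T$ at time $\Lambda$ at every shard that is within $\Lambda$ of all of $V(T)$.

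Condition (S1) holds because $D(T)\subseteq V(T)$. Condition (S2) holds with $c'=c$, because $V(T')\subseteq V(T)$. Apply Theorem 5 with $R=s$. ∎

We now allow any distributed protocol. It may know the graph and the batch in advance, and it may use shared randomness. We assume only that an initial account state is known at first to its own shard alone, and that messages obey the delays $w$.

A transaction is *finalized* when its destination shards have recorded its result. A run is *serializable* if the recorded results agree with executing the batch in some total order.

**Theorem 7.** *For the instance of Theorem 5, there are transaction programs and a distribution of initial states such that every protocol has probability at most $1/s$ of finalizing the batch serializably before time*
$$\Lambda_0=\Omega\big(d\sqrt k\,\log s/(\log\log s)^4\big).$$

*Proof.* Each account stores a table that maps shard names to tokens. Initially, the table of shard $u$ has one entry, which maps $u$ to an independent uniform token of $\lceil(k+3)\log_2s\rceil$ bits. A transaction writes the union of its tables to all its accounts. In any serial execution, the result of $T$ contains the token of every shard in $V(T)$.

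Suppose that a serializable run ends before time $\Lambda_0$. By Lemma 6, some shard $x$ has recorded, in the result of some $T$, the token of a shard $u$ with $w(u,x)\ge\Lambda_0$.

The history of $x$ before time $\Lambda_0$ is independent of that token. So for each triple $(T,x,u)$, this event has probability at most $s^{-k-3}$. There are at most $s^{k+2}$ triples. ∎

### 5.3 One Transaction per Home Shard

**Corollary 8.** *For all large $s$ and all $d>0$, there are instances with $s$ shards, distance parameter at most $d$, and at most one transaction per home shard, on which every schedule with replication at most $R\le s$ has makespan:*

1. *$\widetilde\Omega(d\log^2s/\sqrt{\log2R})$, if $k$ is unrestricted.*
2. *$\widetilde\Omega(d\log^{3/2}s/\sqrt{\log2R})$, with $k=O(\log\log s)$.*

*Proof.* For item 1, use the shard graph of Theorem 5, and let each $x\in X$ generate one transaction with destination set $B(x,1)$. We may assume $\Lambda\le m^2$ and apply Lemma 4. Give each admissible set of at most $m$ points the time and place of a ball containing it. Intersecting sets use equal or conflicting transactions, so this is a meeting plan. Thus (7) holds with $k=m$.

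For item 2, use the grid instance with $k=k_0$. Give every transaction a new home shard within distance 1 of its old one, which at most doubles the distance parameter. This needs at most $|X|+|X|^{k_0}=2^{O(m\log^2m)}$ shards. So we can take $m=\Theta(\log s/(\log\log s)^2)$. Then $\ln R\le m^{3/2}$, and (7) applies. ∎

Call a scheduler *static* if, for each shard graph, it fixes a total order on destination sets in advance, and serializes simultaneous conflicting transactions in that order. It may use any amount of replication.

**Corollary 9.** *For $k$ as in Theorem 5, every static scheduler has competitive ratio $\Omega(\sqrt k\log s/(\log\log s)^4)$. This holds for batches with load at most 2 and at most one transaction per home shard.*

*Proof.* Take $d\ge1$ and apply Lemma 6 to the scheduler's order. There are shards $u,x$ with $w(u,x)\ge\Lambda_0$, and a chain $T_1,\dots,T_j$ with $u\in D(T_1)$ and $x\in D(T_j)$. Choose a shortest such chain. Then only consecutive transactions conflict, and only $T_j$ accesses $x$.

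Generate just these transactions. For $i<j$, let the home of $T_i$ be a shard of $D(T_i)\cap D(T_{i+1})$, and let the home of $T_j$ be $x$. The homes are distinct, and each is within $2d$ of its destinations.

With the programs of Theorem 7, the scheduler needs time $\Lambda_0$, since $x$ must learn the token of $u$. Executing the odd-numbered transactions at their homes, and then the even-numbered ones, takes time $O(d)$. ∎

## 6 Matching Scheduler

We describe a static schedule for the grid instance with $k\le m$. It has an integer parameter $1\le r\le m$.

Fix an even integer $a$ with $4\sqrt{mk}<a\le5\sqrt{mk}$, and tile $\mathbb R^m$ by cubes with vertices in $a\mathbb Z^m$. For $0<\theta<a/2$ and $\xi\in\mathbb R$, let $J_\theta(\xi)=\{an\}$ if $|\xi-an|\le\theta$ for an integer $n$. Otherwise, let $J_\theta(\xi)$ be the interval $[an,an+a]$ containing $\xi$. Then
$$Q_\theta(x)=\prod_{i=1}^mJ_\theta(x_i)$$
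is a face of the tiling. For fixed $x$, these faces are nested as $\theta$ varies.

**Algorithm 1 (Face Scheduler).**

1. For each admissible $S$, choose $\theta$ such that $Q_\theta(x)$ is the same face $Q(S)$ for all $x\in S$.
2. Order the transactions by $\dim Q(S)$, breaking ties in a fixed way.
3. Let $p(S)=\lceil\dim Q(S)/r\rceil$. At time $a\sqrt m+p(S)\,a\sqrt r$, execute the transaction at the center of every face that contains $Q(S)$ and has dimension $\min\{m,rp(S)\}$.

Centers have integer coordinates. A center outside $\mathcal B$ is replaced by its projection onto $\mathcal B$. The projection is a shard, and projecting increases none of the distances below.

### 6.1 Correctness Analysis

**Lemma 10.** *Algorithm 1 is well defined and produces a schedule.*

*Proof.* Let $S\subseteq B(z,1)$, and let $I_i$ be the interval spanned by the $i$th coordinates of its points. Then
$$\sum_i|I_i|^2\le4\sum_{x\in S}|x-z|^2\le4k,\qquad\text{so}\qquad\sum_i|I_i|\le2\sqrt{mk}<a/2 .$$
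The images of these intervals under the 1-Lipschitz map $\operatorname{dist}(\cdot,a\mathbb Z)$ therefore miss some $\theta\in(0,a/2)$. For this $\theta$, the map $J_\theta$ is constant on each $I_i$, as Step 1 requires.

In every coordinate, a point of $S$ is within $a$ of the center of any face containing $Q(S)$. This gives (S1).

For (S2), let $S'\prec S$ intersect. Their faces are nested, so $Q(S')\subseteq Q(S)$. Given a face $Q$ used for $S$, choose a face $Q'$ of dimension $\min\{m,rp(S')\}$ with $Q(S')\subseteq Q'\subseteq Q$. The centers of $Q$ and $Q'$ differ in at most $r(p(S)-p(S'))$ coordinates, by $a/2$ in each. Their distance is thus at most $a\sqrt r\,(p(S)-p(S'))$, which is the time between the two executions. ∎

### 6.2 Performance Analysis

**Theorem 11.** *For every $1\le R\le s$, the instance of Theorem 5 has a schedule with replication at most $R$ whose makespan is within a factor $O((\log\log s)^3)$ of the bound in that theorem.*

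*Proof.* In Step 3, a face is enlarged by at most $r-1$ dimensions, with at most $2m$ choices each time. So the replication is at most $(2m)^{r-1}$. The makespan is at most
$$a\sqrt m+\lceil m/r\rceil\,a\sqrt r=O\big(m^{3/2}\sqrt{k/r}\big).$$
Take $r=\min\{m,\,1+\lfloor\log R/\log2m\rfloor\}$. Since $\log R=O(m\log m)$, we have $r=\Omega(\log(Rm)/\log m)$. The makespan is then
$$O\left(\frac{m^{3/2}\sqrt{k\log m}}{\sqrt{\log(Rm)}}\right),$$
which exceeds (7) by a factor $O(\log^3m)$. ∎

## 7 Conclusion

For one family of Euclidean instances, we determined the trade-off among latency, transaction size, and replication, up to powers of $\log\log s$. The trade-off shows that the term $d\log^2s$ in [1] is nearly optimal for large transactions and polylogarithmic replication. For large batches, it also shows that transactions of nearly logarithmic size force a superlogarithmic overhead on every serializable protocol.

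Three questions remain. Our bound for arbitrary protocols uses up to $s^k$ transactions, and we do not know whether it holds with only $s$ of them. Our method needs $k=\Omega(\log\log s)$, so it does not improve the girth bound for constant $k$. Finally, when both $k$ and replication are unrestricted, a factor of about $\sqrt{\log s}$ separates our lower bound from (1). By Theorem 11, a stronger lower bound would need a different instance.
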